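# SABRE: Optimal Sparse Additive Bandits in Polynomial Time Under Arbitrary Covariate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learns each arm's reward from the users it assigns to that arm. In high dimensions, this selection can destroy the compatibility condition on which tractable sparse estimators rely. Existing guarantees exclude such failures through assumptions on the unknown decision regions. We show that sparse additive rewards need no such assumption. For a fixed number of arms, $s$ relevant covariates and Sobolev smoothness $m$, our polynomial-time algorithm SABRE has regret of order $\sqrt{s}\,T^{(m+1)/(2m+1)}$, up to logarithmic factors and a warm-up cost polynomial in $s$. This order is minimax optimal. The covariates may be strongly dependent, may react to past decisions, and may be confined to any region that has inverse-polynomial probability in a population with conditional densities bounded above and below. The main step is a structural theorem: simultaneously for all sufficiently large subsamples, selection makes only a few local features hard to estimate. The same theorem yields near-minimax polynomial-time regression, online and offline, on arbitrarily shaped supports.

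## 1. Introduction

Platforms and clinics personalize decisions using many attributes, of which few matter and whose effects are rarely linear. Sparse additive models suit this situation, and their offline theory is well developed (Koltchinskii and Yuan 2010, Raskutti et al. 2012, Tan and Zhang 2019). Wang et al. (2025) brought them to contextual bandits with the SPARKLE algorithm.

That work identifies the central obstacle. An arm is observed only on its *sample support*, the random set of covariate values at which the policy plays it. A well-conditioned population can have badly conditioned subsets. For example, if three arms have rewards $f$, $f+g-\delta$ and $f-g-\delta$, the first is optimal exactly on the slab $\{|g|\le\delta\}$. On that slab the additive components of $g$ are nearly collinear.

There are two known responses. One can assume that the decision regions behave well, as Bastani and Bayati (2020) and Wang et al. (2025) do. Such assumptions concern the unknown rewards and cannot be checked in advance. Alternatively, one can search over all $\binom ds$ sets of relevant covariates, which is intractable. We ask whether selection really forces this choice, and prove that it does not.

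### 1.1. Main Contributions

#### 1.1.1. Algorithm Design.

SABRE (Sparse Additive Balancing and REgression) divides each coordinate axis into cells. It uses convex quadratic programs to try to certify that a reward component is nearly constant across cells. Cells that cannot be certified are *freed* from the sparsity constraint, and the procedure is repeated at half the tolerance. An online forecaster then fits the free cells by least squares and the remainder over a small $\ell_1$ ball. Arms are drawn by inverse gap weighting.

#### 1.1.2. Theoretical Guarantees.

We assume that, given the past, the covariate law is at most $e^\Gamma$ times a law whose one-dimensional conditional densities are bounded above and below. Any density bounded by $p_{\max}$ on any subset of $[0,1]^d$ qualifies, with $\Gamma=\log p_{\max}$. Our results are as follows.

- **Selection affects few cells (Theorem 1).** With $D$ cells per axis, every sufficiently large subsample admits good local estimators outside $\tilde O((1+\Gamma)sD)$ of the $dD$ cells.
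- **Regression remains tractable (Theorem 3 and Corollary 1).** The squared prediction error is $\tilde O\big((1+\Gamma)s\,T^{-2m/(2m+1)}\log^{3/2}d\big)$, whatever the shape of the support.
- **Optimal regret is attainable in polynomial time (Theorems 4 and 5).** With $K$ arms,
$$
R_T=\tilde O\Big(K\sqrt{(1+\Gamma)s}\;T^{\frac{m+1}{2m+1}}\log^{3/4}d+K\big(s(s+\Gamma)\big)^{\frac{2m+1}{2m-1}}\log d\Big).
$$
The powers of $s$ and $T$ in the first term cannot be improved.

Compared with Wang et al. (2025), we drop independence over time, the lower bound on the covariate density, compatibility, both geometric assumptions, and the requirement that each arm be optimal with positive probability. Without a margin condition, the exponent of $T$ falls from their $(2m+3)/(4m+2)$ to the optimal $(2m+2)/(4m+2)$. We do not use a margin condition. For margin exponents $\alpha>1/(2m-1)$, the bound they state under their additional assumptions has a smaller exponent than ours.

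### 1.2. Related Literature

If computation is ignored, our regret order is not new. It follows by combining exhaustive sparse regression with the reductions of Foster and Rakhlin (2020) or Simchi-Levi and Xu (2022). Exponential weighting (Gerchinovitz 2013) and posterior sampling (Deng et al. 2026) also exploit sparsity, but without polynomial-time guarantees. Efficient methods with fast rates typically need restricted isometry or compatibility (Kale et al. 2017, Tan and Zhang 2019). For worst-case designs, there are computational lower bounds for estimators with sparse output (Zhang et al. 2014).

The closest algorithmic work is Kelner et al. (2024). They rescale the Lasso penalty by solving a sequence of convex programs on the design. For i.i.d. Gaussian linear models, they obtain prediction error of order $s^2\log(d)/n$ with a few latent factors and $s^4\log(d)/n$ with a few outlying eigenvalues. We share their idea of relaxing the penalty where the design is degenerate. Our contribution is to prove that arbitrary selection creates little degeneracy, and to exploit this nonparametrically, online, and with error linear in $s$.

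Our covariate model extends the smoothed adversaries of Haghtalab et al. (2021). The general oracle-efficient algorithms for that model have regret polynomial in $e^\Gamma$ (Block et al. 2022, Haghtalab et al. 2022). In our setting, their oracle would be best subset selection.

Several tools are borrowed. The balancing weights follow the debiasing programs of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Iterating such certificates resembles the matching pursuit of Juditsky et al. (2011), and sure screening for additive models is due to Fan et al. (2011). Theorem 1 is in the spirit of Chang's (2002) lemma, by which a set of non-negligible measure can bias only a few independent directions. Its proof uses Maurey's sparsification (Pisier 1981).

Throughout, $d\ge2$, $T\ge3$ and $L=\log(dT)$. Constants $C,c,C_0,C_1,\ldots$ are positive and depend only on $m$ and the parameter $B$ introduced below. Unnumbered constants may change between lines. The notation $\tilde O$ hides such constants and powers of $\log T$.

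Section 2 formulates the problem, and Section 3 develops the screening theory. Section 4 presents SABRE, Section 5 analyzes its regret, and Section 6 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

In round $t=1,\ldots,T$, the decision-maker sees $x_t\in[0,1]^d$, pulls an arm $\pi_t\in\{1,\ldots,K\}$, and receives $y_t=f^*_{\pi_t}(x_t)+\varepsilon_t$. The regret is
$$
R_T=\mathbb E\sum_{t=1}^T\Big(\max_kf_k^*(x_t)-f^*_{\pi_t}(x_t)\Big).
$$

### 2.1. Sparse Additive Reward Model

Let $\mathcal W^m$ be the $L_2$-Sobolev space of order $m>1$ on $[0,1]$. Up to equivalence of norms, it is the reproducing kernel Hilbert space of a Matérn kernel. Let $\mathcal F$ consist of the functions
$$
f(x)=\sum_{j\in S}f_{(j)}(x_{(j)}),\qquad |S|\le s,\quad \|f_{(j)}\|_{\mathcal W^m}\le1,\quad \|f\|_\infty\le1 .
$$
Other norm bounds are handled by rescaling the rewards, which rescales the regret by the same factor.

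### 2.2. Doubly Penalized Estimation on a Selected Support

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the empirical inner product and norm on $n$ observations. SPARKLE's estimator minimizes
$$
\|y-f\|_n^2+\sum_{j=1}^d\big(\rho\|f_{(j)}\|_{\mathcal W^m}+\lambda\|f_{(j)}\|_n\big),\qquad \rho,\lambda>0 .
$$
The following example, in the style of Zhang et al. (2017), shows why we need a different method. Let the covariates be i.i.d. uniform on
$$
\Omega_\delta=\{x\in[0,1]^d:\operatorname{dist}(x_{(1)}-x_{(2)},\mathbb Z)\le\delta\}.
$$
Let $f^*(x)=c_0(\cos2\pi x_{(1)}-\cos2\pi x_{(2)})$, with $c_0$ small enough that $f^*\in\mathcal F$. Put $\xi_{ij}=y_i-\mathbb E[y_i\mid x_{i,(j)}]$.

**Proposition 1.** *For every sufficiently small $\lambda$ there is $\delta\asymp\sqrt\lambda$ with the following property. On the event*
$$
4|\langle\xi_{\cdot j},g(x_{\cdot,(j)})\rangle_n|\le\rho\|g\|_{\mathcal W^m}+\lambda\|g\|_n\quad\text{for all }j\text{ and all }g\in\mathcal W^m,\tag{1}
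$$
*the doubly penalized estimator is zero, and its squared prediction error is $c_0\lambda/4$.*

Event (1) says that the penalty dominates the noise, which is what the prescribed tuning is designed to ensure. That tuning has $\lambda\gtrsim n^{-m/(2m+1)}$, so the error is of order at least the square root of the optimal rate. Yet every coordinate projection of $\Omega_\delta$ is all of $[0,1]$, so this support is $\mathscr C$-regular in the sense of Wang et al. (2025).

## 3. Rate Analysis of Screening Under Arbitrary Support

### 3.1. Basic Assumptions

**Definition 1.** A law on $[0,1]^d$ is *$B$-diffuse* if it has a density and the conditional density of each coordinate, given all the others, lies in $[1/B,B]$.

**Assumption 1 (Selected Covariates).** Given the past, $x_t$ has a law $Q_t$ that depends only on the earlier covariates and arms. There is a $B$-diffuse law $P_t$, which may also depend on them, such that $Q_t\le e^\Gamma P_t$.

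**Assumption 2 (Sub-Gaussian Noise).** Given the past and $(x_t,\pi_t)$, the law of $\varepsilon_t$ depends only on $(x_t,\pi_t)$, and it is centered and 1-sub-Gaussian.

**Assumption 3 (Sparse Additive Rewards).** $f_k^*\in\mathcal F$ for every $k$.

Neither $P_t$ nor $Q_t$ is known. We write $\bar\Gamma=\Gamma+\log T$.

Mixtures of $B$-diffuse laws are $B$-diffuse. The class therefore contains every latent variable model in which the covariates are conditionally independent with densities in $[1/B,B]$. Such models can have covariance eigenvalues of order $d$. Conditioning a $B$-diffuse law on an arbitrary event of probability $p$ gives $\Gamma=\log(1/p)$. In Proposition 1, for instance, $B=1$ and $\Gamma=O(\log n)$ under the prescribed tuning.

### 3.2. Balanced Pairs

Fix a power of two $D\le T$, and let $r=\lceil m\rceil$ and $\ell_1=\lceil2\log_2T\rceil$. Consider each coordinate $j$ and each dyadic interval with length between $2^{-\ell_1}$ and $1/D$. Take as nodes the midpoints of $r$ equal parts of the interval. The $r$ Lagrange polynomials for these nodes, set to zero off the interval and viewed as functions of $x_{(j)}$, are called *atoms*. The constant function is also an atom.

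There are $M\le CdT^2$ atoms $\psi_b$, all bounded by a constant $\kappa\ge1$. For a nonconstant atom $b$, let $j(b)$ be its coordinate, and let $\mathbb I_b(x)$ indicate that $x_{(j(b))}$ lies in its interval. For $v\in\mathbb R^M$, write $f_v=\sum_bv_b\psi_b$.

An interval of length $1/D$ on a given coordinate is a *cell*, and its $r$ atoms are *coarse*. Atoms on shorter intervals are *fine*. The coarse atoms of one coordinate sum to one.

A set $V$ of atoms is *admissible* if it satisfies three conditions:

- It contains the constant.
- It contains all or none of the coarse atoms of each cell. In the first case the cell is called *free*.
- Its fine atoms all lie in free cells.

For a set $I$ of $n$ rounds, a nonconstant atom is *crowded* if $\sum_{t\in I}\mathbb I_b(x_t)>4Bn/D$. Adding all crowded atoms preserves admissibility, because a cell containing a crowded fine atom is itself crowded.

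**Definition 2 (Balanced Pair).** Let $c_1=1/(24r^2B^3)$ and $\zeta^2=512D/(c_1n)$. Given $(I,V)$, a *pair* consists of two distinct coarse atoms $a,a'\notin V$ on the same coordinate. It is *balanced* if some $z\in\mathbb R^I$ satisfies
$$
\|z\|_2\le\zeta,\qquad\Big|\sum_{t\in I}z_t\psi_b(x_t)-\mathbb I\{b=a\}+\mathbb I\{b=a'\}\Big|\le\tau_b\quad\text{for all }b,\tag{2}
$$
where
$$
\tau_b=\begin{cases}T^{-2}&\text{if }b\in V,\\ 32\kappa&\text{if $b$ is fine and lies in the cell of $a$ or of $a'$},\\ 1/(16rsD)&\text{otherwise.}\end{cases}
$$

For a balanced pair, $\sum_tz_ty_t$ estimates the difference between two local values of one reward component. Balance is decided by minimizing $\|z\|_2^2$ under the linear constraints in (2), and we always use this minimizer.

**Theorem 1.** *Suppose Assumption 1 holds, $u\ge1$, and $C_1D(s^2D+u)L\le n\le T$. With probability at least $1-2T^{-n}$, the following hold simultaneously for every $I\subseteq\{1,\ldots,T\}$ of size $n$.*

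*(a) At most $CD\bar\Gamma\log T$ atoms are crowded.*

*(b) Let $V$ be any admissible set of at most $u$ atoms that contains the crowded atoms. Every family of unbalanced pairs, no two of which share a cell, has at most $CsD\bar\Gamma$ members.*

Neither count depends on $d$. Because the theorem covers all subsamples, it applies to every arm under every policy.

The idea is that an unbalanced pair witnesses an approximate additive relation in the data. This relation uses the other coordinates to rule out a constant fraction of the pair's cells. Respecting it costs about $1/D$ in log-likelihood per observation. We show that a $c/s$ fraction of the relations can be decoupled, so that their costs add. Selection can pay only $\bar\Gamma$ per observation, which leaves room for $O(sD\bar\Gamma)$ relations.

### 3.3. Screening Guarantee

Let $J=\lceil\log_2T\rceil$. A *sealed batch* for arm $k$ consists of disjoint, possibly random sets $I_1,\ldots,I_J$, each containing $n$ rounds in which $k$ was pulled. Given these sets and their covariates, their noises must be independent, centered and 1-sub-Gaussian.

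For $n\ge L$, let $D$ be the largest power of two not exceeding $(n/L)^{1/(2m+1)}$. With a sufficiently large $C_0$, set
$$
\epsilon=\sqrt{DL/n},\qquad\epsilon_h=C_0\max(2^{-h},\epsilon),\qquad R=2C_0rsD\epsilon .\tag{3}
$$

> **Algorithm 1 (Screening).** Start with $U=\{\text{constant}\}$. For $h=1,\ldots,J$:
>
> 1. Add to $U$ all atoms that are crowded for $I_h$. Call the result $V_h$.
> 2. Solve (2) for every pair relative to $(I_h,V_h)$. Call a balanced pair *significant* if $|\sum_{t\in I_h}z_ty_t|>\epsilon_h/2$.
> 3. While some unbalanced or significant pair has both atoms outside $U$, add all coarse atoms of its cells to $U$.
>
> Return $U$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, Algorithm 1 is run on a sealed batch for arm $k$, and*
$$
n\ge C_2D^2\big(s^2+s\bar\Gamma\log^2T\big)L.\tag{4}
$$
*Except with probability $3T^{-2}$, we have $|U|\le CsD\bar\Gamma\log^2T$, and there is $\theta\in\mathbb R^M$ with*
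$$
\|f_\theta-f_k^*\|_\infty\le\frac{Cs}T,\quad\|\theta\|_1\le CsD,\quad\|\theta_{U^c}\|_1\le R,\quad\sup_x\sum_{b\notin U}|\theta_b\psi_b(x)|\le C.\tag{5}
$$

In particular, $f_k^*$ lies within $L_1$ distance $Cs\epsilon$ of the span of $U$ on the *entire cube*, although the data may cover only a tiny part of it.

## 4. Sparse Additive Balancing and Regression

### 4.1. Online Forecaster

The forecaster takes a length $N$ and the screening output $(D,U,R)$. It then processes at most $N$ observations $(x_i,y_i)$, indexed in order of arrival. Define
$$
\phi_{i,b}=\psi_b(x_i)\,\mathbb I\Big\{b\in U\text{ or }\sum_{l\le i}\mathbb I_b(x_l)>4BN/D\Big\},\qquad\chi_{i,b}=\psi_b(x_i)-\phi_{i,b}.
$$
Thus an atom also becomes unconstrained once new covariates concentrate on it.

For a real sequence $w$, let
$$
\mathcal V_i[w]=\phi_i^\intercal\Big(T^{-2}\mathrm{Id}+\sum_{l\le i}\phi_l\phi_l^\intercal\Big)^{-1}\sum_{l<i}w_l\phi_l
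$$
be the forecast of Vovk (2001) and Azoury and Warmuth (2001). It is linear in $w$, so it can be used to partial out the unconstrained atoms:
$$
\tilde\chi_{i,b}=\chi_{i,b}-\mathcal V_i[\chi_{\cdot,b}],\qquad F_i(\vartheta)=\mathcal V_i[y]+\vartheta^\intercal\tilde\chi_i .
$$

We learn $\vartheta$ by the multiplicative rule of Cesa-Bianchi et al. (2007). Put $Y=1+\sqrt{6\log T}$ and $W=5B\kappa^2N/D$. Each of the $2M$ signed coordinate vectors $e$ starts with weight one. At step $i$:

1. Let $\vartheta_i$ be $R$ times the weighted average of these vectors.
2. Output $\hat y_i$, the value $F_i(\vartheta_i)$ clipped to $[-Y,Y]$.
3. Observe $y_i$ and let $g_i=2(\hat y_i-y_i)$. Multiply the weight of $e$ by $1-\ell_{i,e}$, where $\ell_{i,e}$ is $g_i\,e^\intercal\tilde\chi_i/(8Y\sqrt W)$ clipped to $[-\frac12,\frac12]$.

### 4.2. Algorithm

Each arm has its own epochs. For $N=1,2,4,\ldots$, the epoch of length $N$ comprises pulls $N,\ldots,2N-1$ of that arm. Let $N_0$ be the smallest power of two with
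$$
N_0\ge C_3L\log T\,\big(s^2+s\bar\Gamma\log^2T\big)^{\frac{2m+1}{2m-1}} .
$$
Set $\mathcal E=s\bar\Gamma L^{3/2}(\log T)^3\,T^{1/(2m+1)}$ and $\gamma=\sqrt{T/\mathcal E}$.

> **Algorithm 2 (SABRE).** In each round $t$:
>
> 1. If an arm has just entered an epoch of length $N$, set $n=\lfloor N/(8J)\rfloor$. Run Algorithm 1 on the first $nJ$ sealed observations of its previous epoch, and start a new forecaster. If there are too few observations, or $n<L$, forecast zero throughout the epoch.
> 2. Observe $x_t$. For each arm $k$, compute the output $\hat y_{t,k}$ that its forecaster would give with $x_t$ as the next input.
> 3. If some arm has fewer than $N_0-1$ pulls, pull the first such arm. Otherwise draw $\pi_t$ with probabilities
> $$p_{t,k}=\frac1{\nu_t+\gamma(\max_l\hat y_{t,l}-\hat y_{t,k})},$$
> where $\nu_t\in[1,K]$ makes them sum to one.
> 4. Toss a fair coin. On heads the round is *open*, and $(x_t,y_t)$ goes to the forecaster of arm $\pi_t$. On tails it is *sealed*, and $y_t$ is not read until that arm's epoch ends.

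Sealing keeps the screening noise from influencing the covariates on which the balancing weights are computed.

The inputs are $T$, $m$, and upper bounds on $s$, $B$ and $\Gamma$. The work consists of linear algebra in dimension $M$ and polynomially many convex quadratic programs, each with at most $T$ variables and $2M$ constraints. The running time is therefore polynomial in $(d,T,K)$, with a degree that does not depend on $s$ or $\Gamma$.

## 5. Regret Analysis

### 5.1. Regret Decomposition

Step 3 is inverse gap weighting (Abe and Long 1999). It satisfies the following version of an inequality of Foster and Rakhlin (2020).

**Lemma 1.** *In every round after the forced pulls,*
$$
\sum_kp_{t,k}\Big(\max_lf_l^*(x_t)-f_k^*(x_t)\Big)\le\frac{K+1}\gamma+\frac\gamma2\sum_kp_{t,k}\big(\hat y_{t,k}-f_k^*(x_t)\big)^2 .
$$

Each reward therefore needs to be predicted only where its arm is played.

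### 5.2. Reward Function Estimation

**Theorem 3.** *Suppose Assumptions 1–3 hold. Replace Step 3 of Algorithm 2 by any rule that uses the rewards only through the forecasts. For an arm $k$, let $\mathcal T_{k,N}$ be the rounds of its epoch of length $N$, where $N_0\le N\le T$. Then*
$$
\mathbb E\sum_{t\in\mathcal T_{k,N}}\big(\hat y_{t,k}-f_k^*(x_t)\big)^2\le Cs\bar\Gamma L^{3/2}(\log T)^3\,N^{\frac1{2m+1}} .
$$

With $K=1$ this is an online regression guarantee against an adaptive choice of covariate laws. It has the following offline consequence.

**Corollary 1.** *Consider $T\ge4N_0$ i.i.d. observations of $f^*\in\mathcal F$ with 1-sub-Gaussian noise. Suppose their covariate law satisfies $Q\le e^\Gamma P$ for some $B$-diffuse $P$. There is a polynomial-time estimator, which does not use $\Gamma$, such that*
$$
\mathbb E\|\hat f-f^*\|_{L_2(Q)}^2=\tilde O\Big((1+\Gamma)\,s\,T^{-\frac{2m}{2m+1}}\log^{3/2}d\Big).
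$$

When $e^\Gamma$ is polynomial in $dT$, this is the rate of Raskutti et al. (2012) up to logarithms. The corollary covers the example in Proposition 1.

### 5.3. Regret Upper Bound

**Theorem 4.** *Under Assumptions 1–3, SABRE satisfies*
$$
R_T\le2KN_0+CK\sqrt{s\bar\Gamma}\,L^{3/4}(\log T)^{3/2}\,T^{\frac{m+1}{2m+1}} .
$$

The method also covers arm-specific sparse linear rewards, the model of Bastani and Bayati (2020).

**Corollary 2.** *Suppose in addition that every reward component is affine. With $D=1$ and suitable $N_0$ and $\gamma$, SABRE satisfies*
$$
R_T=\tilde O\big(K\sqrt{(1+\Gamma)sT}\,\log^{3/4}d+Ks(s+\Gamma)\log d\big).
$$

### 5.4. Regret Lower Bound

A standard hypercube argument matches the leading term of Theorem 4.

**Theorem 5.** *Let $K=2$ and $s\le\min(d,T^{m/(2m+1)})$. Let the covariates be i.i.d. uniform and the noise standard normal. For every policy there are rewards in $\mathcal F$ such that $R_T\ge c\sqrt s\,T^{(m+1)/(2m+1)}$.*

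Thus, once the warm-up cost is negligible, requiring polynomial time and allowing adaptive selection with $\Gamma=O(L)$ together cost only logarithmic factors.

## 6. Conclusion

Sparse additive bandits can be solved at the minimax rate in polynomial time, with no assumption on their decision regions. The analysis counts the local features that selection can damage, and it never needs to describe the shape of a sample support.

Several questions remain. We have not obtained faster rates under a margin condition or optimized the dependence on $K$ and $\Gamma$. Our covariates may react to past arms but not directly to past rewards. The warm-up is at least quadratic in $s$, and the low-degree evidence of Kelner et al. (2024) for a related model suggests that some such cost may be unavoidable. Finally, our constants and running time are far from practical, and we report no experiments.

## References

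Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Azoury KS, Warmuth MK (2001) Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Bastani H, Bayati M (2020) Online decision making with high-dimensional covariates. *Oper. Res.* 68.

Block A, Dagan Y, Golowich N, Rakhlin A (2022) Smoothed online learning is as easy as statistical learning. *COLT*.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chang MC (2002) A polynomial bound in Freiman's theorem. *Duke Math. J.* 113.

Deng R, Chakraborty B, Chen R, Tan YS (2026) BFTS: Thompson sampling with Bayesian additive regression trees. arXiv:2602.07767.

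Dupont T, Scott R (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Fan J, Feng Y, Song R (2011) Nonparametric independence screening in sparse ultra-high-dimensional additive models. *JASA* 106.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gerchinovitz S (2013) Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.

Haghtalab N, Han Y, Shetty A, Yang K (2022) Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.

Haghtalab N, Roughgarden T, Shetty A (2021) Smoothed analysis with adaptive adversaries. *FOCS*.

Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Juditsky A, Kılınç-Karzan F, Nemirovski A (2011) Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions. *Math. Programming* 127.

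Kale S, Karnin Z, Liang T, Pál D (2017) Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*.

Kelner JA, Koehler F, Meka R, Rohatgi D (2024) Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Koltchinskii V, Yuan M (2010) Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Raskutti G, Wainwright MJ, Yu B (2012) Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR* 13.

Simchi-Levi D, Xu Y (2022) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47.

Tan Z, Zhang CH (2019) Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

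Vovk V (2001) Competitive on-line statistics. *Internat. Statist. Rev.* 69.

Wang W, Zhang Q, Zhang X (2025) SPARKLE: A nonparametric approach for online decision-making with high-dimensional covariates. arXiv:2503.16941.

Zhang CH, Zhang SS (2014) Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

Zhang Y, Wainwright MJ, Jordan MI (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang Y, Wainwright MJ, Jordan MI (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.

# Supplemental Material: Technical Proofs

## EC.1. Proof of Proposition 1

Let $\beta=1-\sin(2\pi\delta)/(2\pi\delta)\asymp\delta^2$, and choose $\delta$ so that $c_0\beta=\lambda/4$. Each of $x_{(1)},x_{(2)}$ is uniform, and the other is obtained from it by an independent uniform shift in $[-\delta,\delta]$ modulo one. Hence $|\mathbb E[f^*\mid x_{(j)}]|\le c_0\beta$ for all $j$, and $\mathbb E(f^*)^2=c_0^2\beta=c_0\lambda/4$.

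On event (1), every component $g$ satisfies $2\langle y,g\rangle_n\le\frac\rho2\|g\|_{\mathcal W^m}+\lambda\|g\|_n$. The objective at $f$ therefore exceeds its value at zero by at least $\frac\rho2\sum_j\|f_{(j)}\|_{\mathcal W^m}$. So zero is the unique minimizer. ∎

## EC.2. Proof of Theorem 1

We use two elementary facts.

First, let $G$ satisfy $\mathbb E_Pe^{G(x)}\le1$ for every $B$-diffuse $P$, and let $I$ be a fixed set of $n$ rounds. Successive conditioning and Markov's inequality give
$$
\mathbb P\Big(\sum_{t\in I}G(x_t)\ge w\Big)\le e^{n\Gamma-w}.\tag{EC.1}
$$

Second, suppose $\mathbb P(x_{(j)}\in E_j\mid\text{other coordinates})\ge p_j$ for each $j$. Integrating out one coordinate at a time gives, for $\beta\in[0,1]$,
$$
\mathbb E\prod_j\big(1-\beta\,\mathbb I\{x_{(j)}\in E_j\}\big)\le\prod_j(1-\beta p_j).\tag{EC.2}
$$
The same inequality holds for $\beta\le0$ if the conditional probabilities are at most $p_j$.

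### Part (a)

Let $g=\lceil2D\bar\Gamma\rceil$. Fix $g$ distinct intervals of one common length, each attached to a coordinate. Let $Z(x)$ count those that contain the corresponding coordinate of $x$. Intervals on the same coordinate are disjoint, so (EC.2) with $\beta=1-e$ gives $\mathbb E_Pe^Z\le e^{2Bg/D}$.

By (EC.1), the probability that all $g$ intervals are crowded for a fixed $I$ is at most $e^{n\Gamma-2Bgn/D}$. There are at most $T^n$ choices of $I$ and at most $M^g\le e^{gn/D}$ choices of intervals. The total probability is at most $e^{n\bar\Gamma-gn/D}\le T^{-n}$. Outside this event, each of the $O(\log T)$ lengths has fewer than $g$ crowded intervals. This proves (a).

### Part (b)

**Step 1: Rules.** Fix an admissible $V$. Consider a pair $(a,a')$ on coordinate $j$, and let $H$ be the union of its one or two cells. A *rule* for the pair is a vector $\tilde v\in\mathbb R^M$ with $\tilde v_a-\tilde v_{a'}\ge3/4$. For any vector $v$, put
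$$
\Psi_v(x)=\sum_{b\notin V,\ j(b)\ne j}|v_b|\,\mathbb I_b(x),\qquad w_v(x)=\sum_{b\notin V,\ j(b)\ne j}v_b\psi_b(x).
$$
Let $\Theta=512rBs$. The rule is *active* at $x$ if $\Psi_{\tilde v}(x)\le\Theta$. It is *broken* at $x$ if it is active, $x_{(j)}\in H$, and $|f_{\tilde v}(x)|>1/4$.

For a family of rules, let $A$ be the set of their coordinates. The family is *decoupled* if no two rules share a cell and each rule is supported on three kinds of atoms: atoms of $V$, coarse atoms of its own cells, and atoms on coordinates outside $A$. Let $\mathrm{act}(x)$ and $\mathrm{brk}(x)$ count the rules that are active and broken at $x$.

**Step 2: Diffuse covariates often break decoupled rules.** We claim that every decoupled family and every $B$-diffuse $P$ satisfy
$$
\mathbb E_P\exp\big(c_1\,\mathrm{act}(x)/D-\mathrm{brk}(x)\big)\le1.\tag{EC.3}
$$

For a given rule, let $p$ be the piecewise polynomial formed by its coarse atoms on $H$. Two nodal values of $p$ differ by at least $3/4$. Hence, for any real $\xi$, the number $S=\sup_H|p+\xi|$ is at least $3/8$. Markov's polynomial inequality gives $|p'|\le2(r-1)^2DS$ on each cell. So $|p+\xi|>2S/3\ge1/4$ on an interval of length $1/(6r^2D)$ adjacent to a maximizer. Therefore
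$$
\big|\{x\in H:|p(x)+\xi|>1/4\}\big|\ge|H|/(12r^2)\quad\text{for every }\xi .\tag{EC.4}
$$

Condition on the coordinates outside $A$. This determines which rules are active. For $j\in A$, let $H_j$ be the union of the cells of the active rules on $j$. Call $j$ *hidden* if $x_{(j)}\in H_j$.

Condition further on the set $\mathcal H$ of hidden coordinates and on the values of all other coordinates. The hidden coordinates now range over $\prod_{j\in\mathcal H}H_j$. Given the others, coordinate $j\in\mathcal H$ has density at least $1/(B^2|H_j|)$ on $H_j$.

Atoms of $V$ on hidden coordinates vanish, because $H_j$ contains no free cell. Consequently, for an active rule on $j\in\mathcal H$, we have $f_{\tilde v}(x)=p(x_{(j)})+\xi$ whenever $x_{(j)}\in H$, with $\xi$ determined by the conditioning. By (EC.4), the conditioning determines sets $E_j\subseteq H_j$ with $|E_j|\ge|H_j|/(12r^2)$ and
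$$
\mathrm{brk}(x)=\sum_{j\in\mathcal H}\mathbb I\{x_{(j)}\in E_j\}.
$$

Put $\beta=1/(24r^2B^2)$. Since $1-e^{-1}\ge1/2$, (EC.2) bounds the conditional expectation of $e^{-\mathrm{brk}}$ by $(1-\beta)^{|\mathcal H|}$. A second application of (EC.2), conditioning only on the coordinates outside $A$, gives
$$
\mathbb E\big[(1-\beta)^{|\mathcal H|}\,\big|\,x_{A^c}\big]\le\prod_{j\in A}\Big(1-\frac{\beta|H_j|}B\Big)\le\exp\Big(-\frac{\beta\,\mathrm{act}(x)}{BD}\Big).
$$
Since $c_1=\beta/B$, this proves (EC.3).

**Step 3: An unbalanced pair has a dual certificate.** Fix the covariates, $I$ and $V$, and let $\Phi=(\psi_b(x_t))_{t\in I,\,b}$. If $(a,a')$ is unbalanced, the difference of coordinate vectors $e_a-e_{a'}$ lies outside the compact convex set
$$
\{\Phi^\intercal z+w:\|z\|_2\le\zeta,\ |w_b|\le\tau_b\text{ for all }b\}.
$$
Separation and rescaling give a vector $v$ with
$$
v_a-v_{a'}=1,\qquad\zeta\Big(\sum_{t\in I}f_v(x_t)^2\Big)^{1/2}+\sum_b\tau_b|v_b|<1.\tag{EC.5}
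$$
Atoms outside $V$ are not crowded, so
$$
\sum_{t\in I}\Psi_v(x_t)\le16rsD\cdot\frac{4Bn}D=\frac{\Theta n}8.\tag{EC.6}
$$

**Step 4: Certificates yield simple rules that are rarely broken.** Suppose there are $g'$ unbalanced pairs, no two sharing a cell. Let $\eta=c_2/s$, with $c_2$ chosen below. Draw a set $A'$ by including each coordinate independently with probability $\eta$. Using the same $A'$ for all pairs, turn the certificate $v$ of a pair on coordinate $j$ into $\tilde v$ as follows.

- If $b\in V$, or $b$ is a coarse atom of the pair's cells, round $v_b$ to the nearest multiple of $1/(32\kappa M)$.
- If $b\notin V$ and $j(b)\ne j$, round $v_b$ independently and without bias to an adjacent multiple $\bar v_b$ of $\eta$. Set $\tilde v_b=\bar v_b\,\mathbb I\{j(b)\notin A'\}$.
- Set all other entries to zero.

Each $\tilde v$ is a rule, and any collection of these rules with coordinates in $A'$ is decoupled.

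Suppose $x_{(j)}\in H$. Deterministic rounding changes $f_v(x)$ by at most $1/32$. By (EC.5), deleting the fine atoms in $H$ also changes it by at most $1/32$. Thus a rule broken at $x$ has either $|f_v(x)|>1/8$ or
$$
\Psi_{\tilde v}(x)\le\Theta\quad\text{and}\quad|w_{\tilde v}(x)-w_v(x)|>1/16.\tag{EC.7}
$$

We bound the probability of (EC.7) at a fixed $x$, writing $\Psi=\Psi_v(x)$. We have $\mathbb E|\bar v_b|=|v_b|$, and both $\bar v_b$ and $|\bar v_b|$ have variance at most $\eta|v_b|$. Treating rounding and deletion separately gives
$$
\mathbb E|w_{\tilde v}(x)-w_v(x)|\le\kappa\big(\sqrt{\eta\Psi}+\eta\Psi\big),\qquad\mathbb E|\Psi_{\tilde v}(x)-\Psi|\le\sqrt{\eta\Psi}+\eta\Psi .
$$
If $\Psi\le2\Theta$, the first bound shows that (EC.7) has probability at most $16\kappa(\sqrt{2\eta\Theta}+2\eta\Theta)$. If $\Psi>2\Theta$, then (EC.7) forces $|\Psi_{\tilde v}(x)-\Psi|\ge\Psi/2$, which has probability at most $2(\sqrt\eta+\eta)$. Since $\eta\Theta=512rBc_2$, we can choose $c_2$ so that both bounds are at most $c_1/(256B)$.

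At most $8Bn/D$ rounds of $I$ have $x_{t,(j)}\in H$. By Markov's inequality, each of the following events has probability at least $3/4$.

1. Condition (EC.7) holds in at most $c_1n/(8D)$ of those rounds.
2. $\sum_{t\in I}\Psi_{\tilde v}(x_t)\le\Theta n/2$. This uses (EC.6).
3. At most $64rsD/\eta$ of the $\bar v_b$ are nonzero. This uses $\mathbb P(\bar v_b\ne0)\le|v_b|/\eta$.

These events are jointly independent of $\{j\in A'\}$. So, with probability at least $\eta/4$, all three hold and $j\in A'$. Some realization achieves this for at least $g'\eta/4$ pairs.

By (EC.5), $|f_v(x_t)|>1/8$ in at most $64/\zeta^2=c_1n/(8D)$ rounds. We have therefore found a decoupled family of at least $g'\eta/4$ rules such that each rule

- is active in at least $n/2$ rounds of $I$;
- is broken in at most $c_1n/(4D)$ rounds of $I$;
- has at most $C(s^2D+u)$ nonzero entries.

By (EC.5), the entries are bounded by $T^2+16rsD+1$. They therefore lie in a fixed grid with at most $e^{CL}$ points.

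**Step 5: Union bound.** Now let $g=\lceil16D\bar\Gamma/c_1\rceil$. If $g'\ge4g/\eta$, Step 4 supplies a decoupled family of exactly $g$ rules with
$$
\sum_{t\in I}\big(c_1\,\mathrm{act}(x_t)/D-\mathrm{brk}(x_t)\big)\ge\frac{c_1gn}{4D}.
$$
For fixed $I$, $V$ and family, (EC.1) and (EC.3) bound the probability of this event by $e^{n\Gamma-c_1gn/(4D)}$.

The number of choices of $V$ and of $g$ sparse grid-valued rules is at most $e^{Cg(s^2D+u)L}$. For large $C_1$, this is at most $e^{c_1gn/(8D)}$. Including the at most $T^n$ choices of $I$, the total probability is at most
$$
e^{n\bar\Gamma-c_1gn/(8D)}\le T^{-n}.
$$
Outside this event, $g'<4g/\eta\le CsD\bar\Gamma$. ∎

## EC.3. Proof of Theorem 2

**Expansion of the reward.** Let $\|g\|_{\mathcal W^m}\le1$. Let $g_\ell$ be its $L_2$ projection onto piecewise polynomials of degree less than $r$ on dyadic intervals of length $2^{-\ell}$. The Bramble–Hilbert estimate (Dupont and Scott 1980) gives $\|g-g_\ell\|_{L_2}\le C2^{-\ell m}$.

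Expand $g_{\log_2D}$ in coarse atoms, and expand each later difference $g_\ell-g_{\ell-1}$ in the atoms of level $\ell$. By equivalence of norms on polynomials, the level-$\ell$ coefficients have Euclidean norm at most $C2^{\ell(1/2-m)}$. The same bound holds for $\|g_\ell-g_{\ell-1}\|_\infty$. Hence $\|g-g_{\ell_1}\|_\infty\le C/T$. The coarse coefficients are bounded by $C\|g\|_\infty\le C$.

Let $\varrho_c$ be the $\ell_1$ norm of the fine coefficients in cell $c$. A cell contains $r2^\ell/D$ atoms of level $\ell$. Since $m>1$,
$$
\Big(\sum_c\varrho_c^2\Big)^{1/2}\le C\sum_{2^\ell>D}\sqrt{2^\ell/D}\;2^{\ell(1/2-m)}\le CD^{1/2-m}.
$$
The choice of $D$ gives $D^{-m}\le C\epsilon$. So, on each coordinate,
$$
\sum_c\varrho_c\le CD\epsilon,\qquad\max_c\varrho_c\le C\sqrt D\,\epsilon.\tag{EC.8}
$$

Expanding all components of $f_k^*$ gives $\theta^0$ with $\|f_{\theta^0}-f_k^*\|_\infty\le Cs/T$ and $\|\theta^0\|_1\le CsD$. This vector vanishes on irrelevant coordinates.

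**The good event.** The weights at stage $h$ depend only on the covariates and on rewards from earlier groups. There are at most $JM^2$ weight vectors. Sub-Gaussian tails and a union bound show that, except with probability $T^{-2}$, all of them satisfy
$$
\Big|\sum_tz_t\varepsilon_t\Big|\le C\zeta\sqrt L\le C\epsilon.\tag{EC.9}
$$
We also assume the event of Theorem 1 with $u=C_4sD\bar\Gamma\log^2T$, where $C_4$ is fixed below. Condition (4) implies the hypothesis of that theorem when $C_2$ is large.

**The invariant.** Let $U_h$ be the set $U$ after stage $h$. We claim that, for coarse atoms $a,a'\notin U_h$ in cells $c,c'$ of one coordinate,
$$
|\theta^0_a-\theta^0_{a'}|\le\epsilon_h+32\kappa(\varrho_c+\varrho_{c'}).\tag{EC.10}
$$
For $h=0$ this holds because the coarse coefficients are bounded and $C_0$ is large.

Whenever (EC.10) holds, we recenter $\theta^0$ as follows. On each relevant coordinate that has a nonfree cell, choose a coarse atom $a'$ in a nonfree cell with the smallest $\varrho_{c'}$. Subtract $\theta^0_{a'}$ from all coarse coefficients of that coordinate, and add it to the constant coefficient. Call the result $\theta^{(h)}$.

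Recentering preserves the function, the fine coefficients, and the differences of coarse coefficients within a coordinate. Moreover, $\|\theta^{(h)}\|_1\le CsD$, and $|\theta^{(h)}_a|\le\epsilon_h+64\kappa\varrho_c$ for every coarse atom $a$ in a nonfree cell $c$. By (EC.8), for large $C_0$,
$$
\|\theta^{(h)}_{U_h^c}\|_1\le s(rD\epsilon_h+CD\epsilon)\le2rsD\epsilon_h.\tag{EC.11}
$$

Now assume (EC.10) at stage $h-1$, and take a balanced pair at stage $h$. Apply (2) to $\theta^{(h-1)}$, and use (EC.9) and (EC.11). This gives
$$
\Big|\sum_tz_ty_t-(\theta^0_a-\theta^0_{a'})\Big|\le\frac{\epsilon_{h-1}}8+32\kappa(\varrho_c+\varrho_{c'})+\frac{CsD}{T^2}+\zeta\sqrt n\,\frac{Cs}T+C\epsilon .
$$
By (4), $sD\le\sqrt n\le\sqrt T$. The last three terms are therefore at most $C\epsilon$ in total, with $C$ independent of $C_0$. Since $\epsilon_{h-1}\le2\epsilon_h$, for large $C_0$ the right side is at most
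$$
\epsilon_h/2+32\kappa(\varrho_c+\varrho_{c'}).
$$
Every pair remaining outside $U_h$ is balanced and not significant, so (EC.10) holds at stage $h$. The same bound shows that no pair on an irrelevant coordinate is significant.

**Size of $U$.** At each stage, crowding adds at most $CD\bar\Gamma\log T$ atoms. Significant pairs add at most $rsD$ atoms, since they lie on relevant coordinates. The unbalanced pairs used in Step 3 share no cells. As long as $|V_h|\le u$, Theorem 1 shows that they add at most $CsD\bar\Gamma$ atoms.

These constants do not depend on $C_4$. Taking $C_4$ large, induction over the $J$ stages gives $|V_h|\le|U_h|\le u$ throughout.

Finally, take $\theta=\theta^{(J)}$. Since $\epsilon_J=C_0\epsilon$, (EC.11) gives $\|\theta_{U^c}\|_1\le R$. By (EC.8) and (4),
$$
\sum_{b\notin U}|\theta_b\psi_b(x)|\le Cs\sqrt D\,\epsilon=CsD\sqrt{L/n}\le C .
$$
This completes the proof of (5). ∎

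## EC.4. Proof of Lemma 1

Drop the index $t$, and let $*$ be an optimal arm. Put $\Delta_k=\max_l\hat y_l-\hat y_k$ and $e_k=\hat y_k-f_k^*(x)$. Since $\Delta_k=(1/p_k-\nu)/\gamma$, the left side equals
$$
\sum_kp_k(\Delta_k-\Delta_*+e_k-e_*)=\frac K\gamma-\frac1{\gamma p_*}+\sum_kp_ke_k-e_* .
$$
Now use $e_k\le1/\gamma+\gamma e_k^2/4$ and $-e_*\le1/(\gamma p_*)+\gamma p_*e_*^2/4$. ∎

## EC.5. Proof of Theorem 3

**The good event.** We have $n/(D^2L)\ge(n/L)^{(2m-1)/(2m+1)}$. So $N\ge N_0$ implies (4) when $C_3$ is large. The previous epoch has $N/2$ pulls. By Hoeffding's inequality, the probability that it ends with fewer than $N/8$ sealed rounds is at most $e^{-N/16}\le T^{-2}$.

To check that its observations form a sealed batch, stop the process at the end of that epoch. The law of the history is a product of kernels for covariates, arms, coins and rewards. A reward sealed in that epoch enters no kernel other than its own. The stopping time and the index sets depend only on arms and coins. Hence, given the rest of the history, these rewards are independent with the laws in Assumption 2.

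It follows that, outside an event of probability $CT^{-2}$, either the epoch is empty or the following all hold:

- the conclusions of Theorem 2;
- Theorem 1(a) with $N$ in place of $n$;
- $|y_t|\le Y$ for every $t$.

We work on this event and index the open rounds of the epoch by $i$.

**The unconstrained part.** For every sequence $w$ and vector $\vartheta$, the Vovk–Azoury–Warmuth bound (Cesa-Bianchi and Lugosi 2006, Theorem 11.8) states that
$$
\sum_i(\mathcal V_i[w]-w_i)^2\le\sum_i(\vartheta^\intercal\phi_i-w_i)^2+T^{-2}\|\vartheta\|_2^2+\mathsf G\max_iw_i^2,\tag{EC.12}
$$
where $\mathsf G=\log\det(\mathrm{Id}+T^2\sum_i\phi_i\phi_i^\intercal)$.

Extend the open rounds to a set of exactly $N$ rounds. Any atom outside $U$ that ever enters $\phi_i$ is crowded for this set. Thus at most $CsD\bar\Gamma\log^2T$ entries of $\phi_i$ are ever nonzero. Hadamard's inequality, (4) and $N\ge8Jn$ give
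$$
\mathsf G\le CsD\bar\Gamma\log^3T\le N/D .
$$

Each sequence $\chi_{\cdot,b}$ has at most $4BN/D$ nonzero terms. Applying (EC.12) to it with $\vartheta=0$ gives
$$
\sum_i\tilde\chi_{i,b}^2\le\kappa^2(4BN/D+\mathsf G)\le W.\tag{EC.13}
$$

Next take $\theta$ from (5), and let $w_i=y_i-\theta^\intercal\chi_i$. Then $|w_i|\le Y+C$. By linearity, $F_i(\theta)-y_i=\mathcal V_i[w]-w_i$. Also $\theta^\intercal\phi_i-w_i=f_\theta(x_i)-y_i$. So (EC.12) and (5) give
$$
\sum_i(F_i(\theta)-y_i)^2\le\sum_i\varepsilon_i^2+CsY+CY^2\mathsf G.\tag{EC.14}
$$

**The constrained part.** Since $|g_i|\le4Y$, (EC.13) shows that no $\ell_{i,e}$ is altered by clipping and that $\sum_i\ell_{i,e}^2\le1/4$.

Let $\bar\ell_i$ be the weighted average of the $\ell_{i,e}$. The logarithm of the final total weight is at most $\log(2M)-\sum_i\bar\ell_i$. Since $\log(1-\ell)\ge-\ell-\ell^2$ for $|\ell|\le1/2$, it is also at least $-\sum_i\ell_{i,e}-1/4$ for each $e$.

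The vector $\theta_{U^c}/R$ is a convex combination of the vectors $e$, and $\tilde\chi_{i,b}=0$ for $b\in U$. Averaging the preceding bounds over $e$ therefore gives
$$
\sum_ig_i\big(F_i(\vartheta_i)-F_i(\theta)\big)\le8YR\sqrt W\big(\log(2M)+1\big)\le CsDL^{3/2}\log T.\tag{EC.15}
$$
The last step uses $R\sqrt W\le CsD\sqrt{LN/n}$ and $N/n\le C\log T$.

Since $|y_i|\le Y$, clipping ensures $g_i(\hat y_i-F_i(\vartheta_i))\le0$. By convexity,
$$
(\hat y_i-y_i)^2-(F_i(\theta)-y_i)^2\le g_i\big(F_i(\vartheta_i)-F_i(\theta)\big).
$$
Combining this with (EC.14) and (EC.15), on the good event we obtain
$$
Z:=\sum_i\big[(\hat y_i-y_i)^2-\varepsilon_i^2\big]\le CsD\bar\Gamma L^{3/2}\log^3T.\tag{EC.16}
$$

**Taking expectations.** Forecasts are always bounded by $Y$, so $(\mathbb EZ^2)^{1/2}\le CTY^2$. By the Cauchy–Schwarz inequality, the bad event contributes at most $CY^2$ to $\mathbb EZ$.

The noise in a round is centered given its covariate, forecasts, arm and coin. Hence $\mathbb EZ=\mathbb E\sum_i(\hat y_i-f_k^*(x_i))^2$. The coin is independent of the current forecast error, so the expected error over all rounds of the epoch is $2\,\mathbb EZ$. Since $D\le N^{1/(2m+1)}$, the theorem follows. ∎

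## EC.6. Proofs of Corollary 1, Theorem 4 and Corollary 2

*Corollary 1.* Run the procedure with $K=1$. Its last complete epoch has length $N>T/4\ge N_0$. Let $\hat f$ be the average of the $N$ forecasting functions used in that epoch. Each function is independent of the covariate at which it is next evaluated. Jensen's inequality therefore bounds $\mathbb E\|\hat f-f^*\|^2_{L_2(Q)}$ by $1/N$ times the bound in Theorem 3. ∎

*Theorem 4.* The forced pulls cost at most $2KN_0$. Every later pull belongs to an epoch of length at least $N_0$. Summing Theorem 3 over arms and dyadic lengths bounds the total expected squared error of these pulls by $CK\mathcal E$. Lemma 1 then gives
$$
R_T\le2KN_0+\frac{(K+1)T}\gamma+C\gamma K\mathcal E\le2KN_0+CK\sqrt{T\mathcal E}.\qquad∎
$$

*Corollary 2.* The formula for $D$ was used only to obtain (EC.8), to verify (4), and to bound $D$ in (EC.16). Affine components have no fine coefficients, so (EC.8) holds with $D=1$. Condition (4) holds if $N_0$ is the smallest power of two above $C_3L\log T\,(s^2+s\bar\Gamma\log^2T)$. Summing (EC.16) over the $O(\log T)$ epochs allows $\mathcal E=s\bar\Gamma L^{3/2}\log^4T$. Take $\gamma=\sqrt{T/\mathcal E}$ and repeat the last display. ∎

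## EC.7. Proof of Theorem 5

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $D=\lceil T^{1/(2m+1)}\rceil$ and $\delta=c_3D^{-m}$. For independent uniform signs $\omega_{ji}$, set
$$
f_1^*(x)=\delta\sum_{j=1}^s\sum_{i=0}^{D-1}\omega_{ji}\,\varphi(Dx_{(j)}-i),\qquad f_2^*=0 .
$$
Each component has $\mathcal W^l$ norm at most $C\delta D^l$ for integers $l\le r$, and hence also for $l=m$ by interpolation. Moreover, $\|f_1^*\|_\infty\le s\delta\|\varphi\|_\infty\le c_3\|\varphi\|_\infty$. Thus $f_1^*\in\mathcal F$ for small $c_3$.

Put $\sigma_t=1$ if $\pi_t=1$, and $\sigma_t=-1$ otherwise. The expected regret in round $t$ is $\frac12\mathbb E\big[|f_1^*(x_t)|-\sigma_tf_1^*(x_t)\big]$. Khintchine's inequality and the Cauchy–Schwarz inequality give
$$
\mathbb E|f_1^*(x_t)|\ge\delta\sqrt{s/2}\,\|\varphi\|_{L_1}.
$$

Let $\bar\omega_{ji}$ be the posterior mean of $\omega_{ji}$ before round $t$. Two sign vectors that differ in one entry induce laws of the history with Kullback–Leibler divergence at most $2T\delta^2/D\le2c_3^2$. The quantity $\mathbb E|\bar\omega_{ji}|$ is the total variation distance between the laws of the history given $\omega_{ji}=\pm1$. Convexity and Pinsker's inequality give $\mathbb E\bar\omega_{ji}^2\le\mathbb E|\bar\omega_{ji}|\le c_3$.

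The bumps are orthogonal under the uniform law, and $x_t$ is independent of the signs and the past. Hence
$$
\mathbb E[\sigma_tf_1^*(x_t)]\le\Big(\frac{\delta^2}D\sum_{j,i}\mathbb E\bar\omega_{ji}^2\Big)^{1/2}\le\delta\sqrt{c_3s}.
$$
For small $c_3$, each round costs at least $c\,\delta\sqrt s$ on average over the signs. Some sign vector therefore has $R_T\ge c\sqrt s\,T^{(m+1)/(2m+1)}$. ∎
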